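# Nearest neighbours and belief propagation on hierarchical tree data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier learns the root of a broadcast tree from its $N$ leaves after $P_\star$ examples, and then stalls at the accuracy of the majority rule. We ask what happens if one instead copies the label of the closest example. In the noise range where $P_\star\asymp N^\omega$ with $0<\omega<1$, we prove that the same scale governs the logarithm of the number $P$ of examples. The nearest-neighbour error converges to an explicit function of $\log P/P_\star$, computed by belief propagation started from an infinitesimal boundary field. We also obtain the limit of softmax attention over the examples, on both sides of its condensation transition. Finally, we prove that belief propagation forgets this miscalibrated start, both near the reconstruction threshold and at small noise. There, a vote based on Hamming distances alone comes arbitrarily close to the Bayes error. It needs $\exp(CN^\omega)$ examples in the first case, and a number independent of $N$ in the second.

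## I. Introduction

The classical theory of nearest neighbours rests on the neighbours being near. In fixed dimension the closest example converges to the test point, so its label becomes a sample from the posterior [2], and a vote among many neighbours reaches the Bayes error [3]. In dimension $N$ this argument calls for exponentially many examples. That regime has been studied with the random energy model [4], for associative memories [5], kernel density estimation [6] and kernel regression [7], and related ideas have been applied to attention over noisy examples [8]. The data in these works have no hierarchy of latent variables.

Garnier-Brun, Kulka and Lucibello [1] recently proposed the broadcast process on a tree as a tractable model of learning from such a hierarchy. They showed that linear learning tends to the census, i.e. the majority of the leaves, and identified the number of examples $P_\star$ at which it starts to work. They related $P_\star$ to the *overlap tree*, the node-by-node product of a test tree and a training tree. Their signed-mean classifier averages the censuses of $P$ overlap trees. Here we look at the largest overlaps instead, which define the nearest neighbours. How many examples does it take for these neighbours to be informative, and what do they know about the root?

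We find that the nearest neighbour becomes informative when $\log P\asymp P_\star$, and we obtain its exact learning curve on this scale. The neighbour is then still far away: it disagrees with the test point on a fraction $1/2-o(1)$ of the leaves. Its label is nevertheless a sample from a nonlinear belief propagation (BP) marginal on the true tree, although the rule knows nothing of that tree.

This marginal is not the posterior, because BP is started from fields that are not the log-likelihood ratios of any observation. When they are, BP is known to forget its initial condition. This was proved at large signal-to-noise ratio in [9], and in general by Yu and Polyanskiy [10], whose channel comparisons require calibrated fields. Results on corrupted leaves [11] and misspecified edges [12] concern strong signals. We prove convergence to the posterior from our uncalibrated start at small noise and also near the threshold, where the signal is weakest. The intermediate range remains open.

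Section II defines the model and the limiting BP field. Section III states the learning curves, and Sec. IV discusses them. All proofs are in the Appendices.

## II. Broadcast data and local rules

### A. The model and the two votes

On the infinite binary tree, the root carries a uniform spin $y=\pm1$. Each edge multiplies the spin by an independent sign $\eta$, with $\mathbb P(\eta=-1)=\varepsilon$. The input $\mathbf x$ lists the $N=2^\ell$ spins at depth $\ell$. We write $\theta=1-2\varepsilon$ and $r=2\theta^2$, and assume throughout that $1<r<2$. This is the reconstructible range $0<\varepsilon<\varepsilon_c\approx0.146$.

We recall some facts from [1]. The normalized census $c_\ell=y\sum_ix_i/(2\theta)^\ell$ has mean one and converges in $L^2$ to a limit $c$, with
$$\mathbb Ec_\ell^2=\kappa^2-(\kappa^2-1)r^{-\ell},\qquad \kappa^2=\frac r{2(r-1)}.\tag1$$
The sample scale of linear learning is
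$$P_\star=\frac{NB_\ell}{r^{2\ell}}\asymp\sum_{j=0}^{\ell}\Big(\frac2{r^2}\Big)^j,\tag2$$
where $B_\ell$ is the second moment of the transverse covariance spectrum. For $r>\sqrt2$, i.e. $\varepsilon<\varepsilon_\star\approx0.080$, $P_\star$ is bounded. For $r<\sqrt2$,
$$B_\ell\to B=\frac{4-r^2}{2(2-r^2)},\qquad P_\star\asymp N^\omega,\qquad\omega=1-2\log_2r.$$

We are given $P$ independent examples $(\mathbf x^\nu,y^\nu)$. Their overlaps with the test point are $S^\nu=\mathbf x\cdot\mathbf x^\nu$, so the Hamming distances are $(N-S^\nu)/2$. Let $y^{(1)},y^{(2)},\dots$ be the labels in order of decreasing overlap, with ties ordered by index. We study the votes
$$V_k=\frac1k\sum_{j=1}^ky^{(j)},\qquad A_\beta=\frac{\sum_\nu y^\nu e^{\beta S^\nu}}{\sum_\nu e^{\beta S^\nu}}.$$
The first is the $k$-nearest-neighbour vote. The second is a softmax attention head over the examples, or equivalently a Gaussian kernel smoother. Each predicts by its sign, with a fair coin at zero.

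### B. Belief propagation from a weak field

If $Y$ is a function of the edge signs, let $Y^{[1]},Y^{[2]}$ be the same function evaluated on the subtrees of the two children of the root. Let $\eta_1,\eta_2$ be the signs of the root edges, and set
$$\mathcal SY=\eta_1Y^{[1]}+\eta_2Y^{[2]},\qquad \mathcal TX=\mathcal Sf(X),\qquad f(h)=\operatorname{artanh}(\theta\tanh h).$$
Then $h_\ell(t)=\mathcal T^\ell t$ is $y$ times the BP field at the root, when each leaf $i$ starts with the field $tx_i$.

Exact inference corresponds to $t=\infty$, for which $y\tanh h_\ell(\infty)=\mathbb E[y\mid\mathbf x]$. By reverse martingale convergence, $h_\ell(\infty)\to H_\infty$ with $H_\infty=\mathcal TH_\infty$. The limiting Bayes error is $\mathcal E_{\rm BP}=\frac12(1-\mathbb E|\tanh H_\infty|)$.

A weak field grows by a factor $r$ per level, which suggests taking $t=ur^{-\ell}$. We show in Appendix A that for each $u\ge0$ the limit
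$$H_u=\lim_{\ell\to\infty}h_\ell(ur^{-\ell})\tag3$$
exists in $L^2$, and that
$$H_{ru}=\mathcal TH_u,\qquad \|H_u-uc\|_2=O(u^3)\quad(u\to0).\tag4$$
Thus $H_u$ starts out proportional to the census, and each multiplication of $u$ by $r$ adds one nonlinear BP step.

## III. A learning theory for local rules

All limits are taken as $\ell\to\infty$ at fixed $\varepsilon$, with $P$ and $k$ depending on $\ell$. The test inputs of all depths are read from one infinite tree.

### A. Nearest neighbours

**Theorem 1.** *Let $\varepsilon_\star<\varepsilon<\varepsilon_c$. Suppose that $P/k\to\infty$ and*
$$\sqrt{2\log(P/k)/P_\star}\to a\in[0,\infty).$$

*(i) If $k$ is fixed, then $yy^{(1)},\dots,yy^{(k)}$ converge in law to signs that are independent given $H_a$, with mean $\tanh H_a$. In particular, the nearest-neighbour error converges to*
$$\mathcal E_{\rm NN}(a)=\tfrac12\big(1-\mathbb E\tanh H_a\big).\tag5$$

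*(ii) If $k\to\infty$, then $yV_k\to\tanh H_a$ in probability.*

For small $a$ we have $\mathcal E_{\rm NN}(a)=\frac12-\frac a2+O(a^3)$. The nearest neighbour therefore first beats chance when $\log P\asymp N^\omega$. At $\varepsilon=0.1$, for instance, $\omega\approx0.29$.

The onset curve of linear learning in [1] is a function of $P/P_\star$ and involves only the census. Equation (5) is a function of $\log P/P_\star$, with the same $P_\star$, and involves the whole BP recursion.

The reason is that a neighbour is a tree conditioned on an unusually large overlap. For its label, this conditioning is equivalent to a tilt $e^{tS}$, which is a field $tx_i$ on each of its leaves. The tilt costs an entropy $NBt^2/2$, and equating this with $\log(P/k)$ gives $tr^\ell\simeq a$.

### B. Softmax attention

For the softmax vote the tilt is set by $\beta$, provided that the training set is large enough to realize it.

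**Theorem 2.** *Let $\beta=br^{-\ell}$ with $b>0$ fixed.*

*(i) For any $0<\varepsilon<\varepsilon_c$, if $\log P/P_\star\to\infty$, then $yA_\beta\to\tanh H_b$ in probability.*

*(ii) Let $\varepsilon_\star<\varepsilon<\varepsilon_c$ and $\sqrt{2\log P/P_\star}\to a$. If $a>b$, the same limit holds. If $0<a<b$, then with $\zeta=a/b$ the error converges to*
$$\frac12-\frac1{\pi\zeta}\,\mathbb E\arctan\Big(\tan\frac{\pi\zeta}2\,\tanh H_a\Big).\tag6$$

The line $a=b$ is the condensation transition of the random energy model [4–7], here located at $\log P\asymp N^\omega$ instead of $N$. For $b>a$ the field freezes at $H_a$ and a few examples carry the vote. Equation (6) reduces to (5) as $\zeta\to0$, and to the error of $\operatorname{sgn}H_a$ as $\zeta\to1$.

### C. Approach to the Bayes error

It remains to see where the family $H_u$ ends.

**Theorem 3.** *There are constants $0<\varepsilon_0<\varepsilon_\star<\varepsilon_1<\varepsilon_c$ such that, for $\varepsilon\in(0,\varepsilon_0)\cup(\varepsilon_1,\varepsilon_c)$, we have $H_u\to H_\infty$ in $L^2$ as $u\to\infty$.*

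The error of any vote $V$ exceeds the Bayes error at depth $\ell$ by at most $\mathbb E|V-\mathbb E[y\mid\mathbf x]|$. Combining the three theorems therefore gives the following, for any fixed tolerance and all large depths.

- For $\varepsilon<\varepsilon_0$, the softmax vote is within the tolerance of $\mathcal E_{\rm BP}$ for suitable $b$ and $P$, both independent of the depth.
- For $\varepsilon_1<\varepsilon<\varepsilon_c$, both votes are within the tolerance of $\mathcal E_{\rm BP}$ with $P=\exp(CN^\omega)$ examples, for suitable $C$, $b$ and $k$.

In the second range, moreover, Eq. (D1) below gives
$$\lim_{a\to\infty}\mathcal E_{\rm NN}(a)=\tfrac12\big(1-\mathbb E\tanh^2H_\infty\big).$$
This is the Cover–Hart value [2], the error of one posterior sample. It is approached while the overlap of the neighbour is only of order $Nr^{-\ell}=o(N)$, so the classical argument does not apply.

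## IV. Discussion

The scale $P_\star$ and the threshold $\varepsilon_\star$ of the overlap tree were introduced in [1] to describe linear learning. They also control learning by memorization. Above $\varepsilon_\star$, the nearest neighbour needs $e^{\Theta(P_\star)}$ examples where a linear classifier needs $\Theta(P_\star)$. In exchange, local votes are not confined to the census. The examples were generated by the tree, so selecting those that resemble the test point performs BP implicitly.

Two gaps remain. First, we expect Theorem 3 to hold for all $\varepsilon<\varepsilon_c$, but we have proved it only in two small windows, whose sizes we have not computed. Theorems 1 and 2 do not depend on it. Second, for $\varepsilon\le\varepsilon_\star$ we have treated only the softmax vote. The upper levels of the tree then contribute to the variance of the overlap, and hard neighbours would require a different local limit theorem.

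## Appendix A: The weak-field limit

Write $\delta=r-1$, so that $\kappa\ge1$ and $\frac1{2\delta}\le\kappa^2\le\frac1\delta$. From $f'(h)=\theta(1-\tanh^2h)/(1-\theta^2\tanh^2h)$ we get, uniformly in $\theta$ and $h$,
$$0\le f'\le\theta,\qquad\theta-f'(h)\le h^2,\qquad f'(h)=\theta-\theta(1-\theta^2)h^2+O(h^4).\tag{A1}$$
By independence,
$$\mathbb E\,\mathcal SY=2\theta\,\mathbb EY,\qquad\mathbb E(\mathcal SY)^2=2\mathbb EY^2+r(\mathbb EY)^2.\tag{A2}$$
We use the norm $\|X\|_*=\max(|\mathbb EX|,\|X\|_2/\kappa)$, for which $\|c\|_*=1$.

**Lemma 1.** *If $|Y|\le\theta|\Delta|$ and $|Y-\theta\Delta|\le Z|\Delta|$, then*
$$\|\mathcal SY\|_*\le r(1+2\kappa\|Z\|_2)\|\Delta\|_*,\tag{A3}$$
$$\|\mathcal SY\|_6^6\le\tfrac{r^3}4\|\Delta\|_6^6+62\|\Delta\|_6^5\|\Delta\|_2.\tag{A4}$$

*Proof.* We have $|\mathbb EY|\le\theta(1+2\kappa\|Z\|_2)\|\Delta\|_*$ and $\|Y\|_2\le\theta\kappa\|\Delta\|_*$. Insert these in (A2) and use $r\kappa^2+r^2/2=r^2\kappa^2$ to get (A3).

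For (A4), expand the sixth power. The two pure terms give at most $2\theta^6\|\Delta\|_6^6$. By Hölder's inequality, each of the 62 mixed terms is at most $\|Y\|_6^5\|Y\|_2$. ∎

By (A1), the lemma applies to $Y=f(X)-f(\tilde X)$, with $\Delta=X-\tilde X$ and $Z=X^2+\tilde X^2$. Fix $M=200$. Since $r^3/4+124/M\le r^6$, Eq. (A4) gives
$$\|X\|_*\le2u,\quad\|X\|_6\le M\kappa u\quad\Longrightarrow\quad\|\mathcal TX\|_6\le M\kappa ru.\tag{A5}$$

**Lemma 2.** *Fix $r$ and $U$, and let $u_m=tr^m\le U$. There is $C=C(r,U)$ such that*
$$\|h_m(t)\|_6\le Cu_m,\qquad\|h_m'(t)-r^mc_m\|_2\le Cu_m^2r^m.$$
*If $u_m$ is smaller than a constant depending on $r$, the first bound holds with $C=M\kappa$.*

*Proof.* For small $u_m$ we prove $\|h_m\|_*\le2u_m$ and $\|h_m\|_6\le M\kappa u_m$ by induction. Both hold at $m=0$. The second propagates by (A5). The first propagates by (A3), which gives
$$\|h_m\|_*\le u_m\prod_{j<m}(1+2M^2\kappa^3u_j^2)\le2u_m.$$
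Only boundedly many further steps have $u_m\le U$, and each at most doubles the $L^6$ norm. This proves the first bound.

Since $rc_{m+1}=\theta\mathcal Sc_m$, we have $h_m'(0)=r^mc_m$, so letting $t\to0$ also gives $\|c_m\|_6\le M\kappa$. The remainder $R_m=h'_m-r^mc_m$ satisfies $R_0=0$ and
$$R_{m+1}=\mathcal S[f'(h_m)R_m]+r^m\mathcal S[(f'(h_m)-\theta)c_m].$$
Apply (A3) to the first term. The second has $L^2$ norm at most $2r^m\|h_m\|_6^2\|c_m\|_6$. Hence
$$r^{-m-1}\|R_{m+1}\|_*\le(1+Cu_m^2)\,r^{-m}\|R_m\|_*+Cu_m^2,$$
and the second bound follows by iteration. ∎

Integrating in $t$ gives $\|h_m(t)-u_mc_m\|_2\le Cu_m^3$. It also shows that $u\mapsto h_\ell(ur^{-\ell})$ is Lipschitz in $L^2$ on $[0,U]$, uniformly in $\ell$.

Now write $h_\ell=\mathcal T^Kh_{\ell-K}$ and apply (A3) $K$ times. For $\ell,\ell'\ge K$,
$$\|h_\ell(ur^{-\ell})-h_{\ell'}(ur^{-\ell'})\|_2\le Cr^K\big(r^{-3K}+r^{-K}\|c_{\ell-K}-c_{\ell'-K}\|_2\big).$$
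Letting $\ell,\ell'\to\infty$ and then $K\to\infty$ shows that the sequence is Cauchy. This proves (3), and (4) follows by passing to the limit.

## Appendix B: The tilted tree

By spin-flip symmetry we take $y=1$ in this appendix and the next. Condition on the test tree, whose spins we call $\sigma_v$. Let $\mu$ be the law of a fresh tree $\sigma'$, with root $y'$ and overlap $S=\mathbf x\cdot\mathbf x'$. As usual for large deviations [13], set
$$F(t)=\log\mathbb E_\mu e^{tS},\qquad dQ_t=e^{tS-F(t)}d\mu,\qquad I(t)=tF'(t)-F(t)=\int_0^tsF''(s)\,ds.$$

Let $S_v$ be the part of $S$ below a node $v$ at height $m$ above the leaves. Let $g_v$ be $\sigma_v$ times the copy of $h_m(t)$ on the subtree of $v$. Summing out spins from the leaves upwards gives $\mathbb E_\mu[e^{tS_v}\mid\sigma'_v]\propto e^{g_v\sigma_v'}$, and
$$F(t)=N\log\cosh t+\sum_{v\text{ internal}}\log\big(1+\theta^2\tanh g_{v1}\tanh g_{v2}\big),\tag{B1}$$
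where $v1,v2$ are the children of $v$.

Under $Q_t$ the spins form a Markov chain down the tree. The root has mean $\tanh h_\ell(t)$. Given its parent spin $s$, any other spin has mean $\tanh(s\operatorname{artanh}\theta+g_v)$. Differentiating in $t$ shows that $\mathbb E_{Q_t}[S_v\mid\sigma_v']$ equals $g_v'\sigma'_v$ plus a constant. Revealing the spins from the root downwards therefore gives the martingale decomposition
$$S-F'(t)=\sum_vg_v'\big(\sigma'_v-\mathbb E_{Q_t}[\sigma'_v\mid\text{parent}]\big).\tag{B2}$$

Below, $\mathbb E$ and $o_{\mathbb P}$ refer to the test tree, and $\varphi_B$ is the centred Gaussian density of variance $B$.

**Lemma 3.** *Uniformly in $0<t\le Ur^{-\ell}$, we have $\mathbb EF''(t)\le Cr^{2\ell}P_\star$. If $r<\sqrt2$, then along any sequence of such $t$,*
$$\mathbb EI(t)=(1+o(1))\,NBt^2/2,\qquad I(t)-\mathbb EI(t)=o_{\mathbb P}(t\sqrt N),\tag{B3}$$
$$\sup_{s\in2\mathbb Z}\Big|\tfrac{\sqrt N}2\,Q_t(S=s\mid y'=\pm1)-\varphi_B\Big(\frac{s-F'(t)}{\sqrt N}\Big)\Big|=o_{\mathbb P}(1).\tag{B4}$$

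*Proof.* By Lemma 2, the nodes at height $j$ contribute at most $C2^{\ell-j}r^{2j}$ to $\mathbb E\sum_v(g_v')^2$. Together with (B2) and (2), this proves the first claim.

*Mean of $I$.* Let $r<\sqrt2$ and fix $m\ge1$. In (B2), heights $j\ge m$ contribute at most $CN(r^2/2)^m$ to $\mathbb EF''$. Since $t\to0$, heights $j<m$ contribute $N(B^{(m)}+o(1))$, where
$$B^{(m)}=(1-\theta^2)\sum_{j<m}(r^2/2)^j\,\mathbb Ec_j^2.$$
Summing the series with (1) gives $B^{(m)}\to B$. Thus $\mathbb EF''(t)/N\to B$ uniformly in $t$, and integration gives the first part of (B3).

*Fluctuations of $I$.* Apply $t\partial_t-1$ to (B1). The term of a node with children at height $j$ is bounded by
$$C\big(|g_{v1}g_{v2}|+t|g'_{v1}g_{v2}|+t|g_{v1}g'_{v2}|\big).$$
The absolute values attached to the two children are independent, so by Lemma 2 this has $L^2$ norm at most $Ct^2r^{2j}$. Terms at the same height depend on disjoint sets of edge signs and are independent. The standard deviation of $I(t)$ is therefore at most
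$$Ct\sqrt N\cdot t\sum_{j<\ell}(r^2/\sqrt2)^j\le Ct\sqrt N\cdot\ell\max\{r^{-\ell},(r/\sqrt2)^\ell\}=o(t\sqrt N).$$

*Local limit.* Condition $Q_t$ on all spins at heights $\ge m$. Then $S$ is a sum of $N2^{-m}$ independent blocks $S_v$. As $t\to0$, their laws converge uniformly to finitely many laws, each charging every even integer in $[-2^m,2^m]$.

At $t=0$ the variance of a block is $(1-\theta^2)\sum_w(g'_w)^2$, summed over the nodes $w$ strictly below $v$. It does not depend on the conditioning, and these variances are i.i.d. under the law of the test tree. The conditional variance of $S$ is thus $N(B^{(m)}+o_{\mathbb P}(1))$.

We use the following classical local limit theorem [14]. Take $n$ independent, uniformly bounded integer variables, each giving mass bounded below to both $0$ and $1$. Then the point probabilities of their sum agree with the Gaussian density of the same mean and variance up to $o(n^{-1/2})$, uniformly.

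Applied to the $S_v/2$, this gives the conditional version of (B4), with variance $B^{(m)}$ and centred at the conditional mean $\bar S$. By (B2),
$$\mathbb E_{Q_t}\big[(\bar S-F')^2\mid y'\big]\le4\sum_{\text{height}(v)\ge m}(g_v')^2,$$
whose expectation is at most $CN(r^2/2)^m$. Gaussian densities are Lipschitz, so (B4) follows by averaging over the conditioning and letting $\ell\to\infty$, then $m\to\infty$. ∎

## Appendix C: Learning curves

**Proof of Theorem 1.** Choose $t$ such that $\mathbb EI(t)=\log(P/k)$. By continuity and (B3) this is possible for large $\ell$, with $tr^\ell\to a$ and $T:=t\sqrt N\to\infty$. By Appendix A, $h_\ell(t)\to H_a$ in $L^2$.

Write $z=(s-F'(t))/\sqrt N$. By (B3),
$$P\,\mu(S=s)=P\,e^{-I(t)-Tz}\,Q_t(S=s)=k\,e^{-Tz+o_{\mathbb P}(T)}\,Q_t(S=s).\tag{C1}$$
The expected number of examples with $z>1$ is thus at most $ke^{-T+o_{\mathbb P}(T)}$. By (B4), the expected number with $-1\le z\le-\frac12$ is at least $ke^{T/2+o_{\mathbb P}(T)}$. These counts are binomial given the test tree. Hence all but $o_{\mathbb P}(k)$ of the $k$ nearest neighbours have $|z|\le1$. For fixed $k$, all of them do with probability tending to one.

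Given the test tree and all the overlaps, the labels are independent. An example with overlap $s$ has label odds
$$\frac{\mu(y'=1,S=s)}{\mu(y'=-1,S=s)}=e^{2h_\ell(t)}\,\frac{Q_t(S=s\mid y'=1)}{Q_t(S=s\mid y'=-1)}.\tag{C2}$$
By (B4), the last ratio tends to one in probability, uniformly on $|z|\le1$. This proves (i). Part (ii) follows because the conditional variance of $V_k$ is at most $1/k$. ∎

**Proof of Theorem 2, uncondensed cases.** We use the truncation argument of Chatterjee and Diaconis [15]. Let $W=e^{\beta S-F(\beta)}$. Under $Q_\beta$, $\log W$ has mean $I(\beta)$ and variance $\beta^2F''(\beta)$. By Lemma 3 both are $O_{\mathbb P}(P_\star)$, and for $r<\sqrt2$ the mean is $(1+o_{\mathbb P}(1))b^2P_\star/2$.

In case (i), and in case (ii) with $a>b$, Chebyshev's inequality therefore gives a constant $\gamma<1$ with $Q_\beta(W>P^\gamma)=o_{\mathbb P}(1)$. Let $\phi$ be $1$ or $y'$, and consider $P^{-1}\sum_\nu\phi^\nu W^\nu$. The part with $W\le P^\gamma$ has variance at most $P^{\gamma-1}$. The rest has mean absolute value at most $Q_\beta(W>P^\gamma)$. The average is thus $\mathbb E_{Q_\beta}\phi+o_{\mathbb P}(1)$. Taking the ratio gives $A_\beta=\tanh h_\ell(\beta)+o_{\mathbb P}(1)$, and (3) concludes. ∎

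**Proof of Theorem 2, condensed case.** Take $t$ as in the proof of Theorem 1 with $k=1$, so that $t/\beta\to\zeta$. Define $s_1$ by $Pe^{F(t)-ts_1}\varphi_B(0)=T$. Then $s_1=F'(t)+o_{\mathbb P}(\sqrt N)$ by (B3), and
$$P\,\mu(S=s)=2t\,e^{-t(s-s_1)}\cdot\frac{\sqrt N\,Q_t(S=s)}{2\varphi_B(0)}.$$
By (B4), the last factor is at most $1+o_{\mathbb P}(1)$ for all $s$, and tends to one where $t|s-s_1|$ is bounded.

The points $\xi^\nu=t(S^\nu-s_1)$ lie on a lattice of spacing $2t\to0$. They therefore converge, on every half-line $[-L,\infty)$, to a Poisson process of intensity $e^{-\xi}d\xi$. By (C2), their labels become independent marks with odds $e^{2H_a}$. The softmax weights are proportional to $e^{\beta\xi/t}$. Points below $-L$ have expected total weight $O(e^{-(\beta/t-1)L})$, which is negligible as $L\to\infty$.

The total weights of the two labels thus converge to $p_\pm^{1/\zeta}X_\pm$. Here $p_\pm=(1\pm\tanh H_a)/2$, and $X_\pm$ are i.i.d. positive $\zeta$-stable variables independent of $H_a$. The limiting vote is wrong when $(X_-/X_+)^\zeta>e^{2H_a}$. This ratio has Lamperti's density [16],
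$$\frac{\sin\pi\zeta}{\pi\zeta}\,\frac1{z^2+2z\cos\pi\zeta+1},\qquad z>0.$$
Integrating from $e^{2H_a}$ to infinity gives (6). ∎

## Appendix D: Convergence to the posterior

### 1. Estimates uniform in the noise

Call a function $X$ of the edge signs *observable* if $yX$ is measurable with respect to the spins at depth $\ge n$, for every $n$. The variables $c$, $H_u$ and $H_\infty$ are observable, and so is any odd function of them. Since $y\tanh H_\infty$ is the conditional mean of $y$ given this tail σ-field,
$$\mathbb EX=\mathbb E[X\tanh H_\infty]\qquad\text{for observable }X.\tag{D1}$$
In particular $q:=\mathbb E\tanh H_\infty=\mathbb E\tanh^2H_\infty$. Taking $X=c$ shows that $q>0$.

We also need the standard bound $q\le4\delta$. Write $\tanh H_\infty=(n_1+n_2)/(1+n_1n_2)$ with $n_j=\theta\eta_j\tanh H_\infty^{[j]}$. By (D1), $n_j$ has conditional mean $n_j^2$ given $|n_j|$. Averaging over the two signs gives
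$$q=\mathbb E\frac{n_1^2+n_2^2-2n_1^2n_2^2}{1-n_1^2n_2^2}\le\mathbb E\big[n_1^2+n_2^2-n_1^2n_2^2\big]=rq-\theta^4q^2.$$
Hence $q\le\delta/\theta^4\le4\delta$, and (D1) yields
$$|\mathbb EX|\le2\sqrt\delta\,\|X\|_2\qquad\text{for observable }X.\tag{D2}$$

**Lemma 4.** *For all $1<r<2$ and $u\le M^{-3/2}\delta$,*
$$\|H_u\|_6\le M\kappa u,\qquad\|H_u-uc\|_*\le M^3u^3/\delta^2.$$

*Proof.* Let $R_u=H_u-uc$. Then $R_{ru}=\theta\mathcal SR_u+\mathcal S[f(H_u)-\theta H_u]$. Using $|f(h)-\theta h|\le|h|^3/3$ together with (A3) and (D2), we get
$$\|R_{ru}\|_*\le r\|R_u\|_*+2\sqrt\delta\,\|H_u\|_6^3.$$
By Lemma 2 and Fatou's lemma, the $L^6$ bound holds for all sufficiently small $u$. Suppose it holds at $ur^{-j}$ for every $j\ge1$. Since $r^j\|R_{ur^{-j}}\|_*\to0$ by (4),
$$\|R_u\|_*\le\frac{2M^3u^3}\delta\sum_{j\ge1}r^{-2j}\le\frac{M^3u^3}{\delta^2}\le u.$$
The same argument at $u/r$ gives $\|H_{u/r}\|_*\le2u/r$. Then (A5) gives the $L^6$ bound at $u$, which closes the induction. ∎

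Since $r<2$ and $H_{r^nu}=\mathcal T^nH_u$, it suffices for Theorem 3 to show that $\mathcal T^nH_u\to H_\infty$ uniformly for $u$ in one interval $[u_1,2u_1]$.

### 2. Small noise

We use the Bhattacharyya potential $\Psi(X)=\mathbb Ee^{-X}$, employed for calibrated fields in [17]. With $z=e^{-h}$,
$$e^{-f(h)}=\sqrt{p_1/p_2},\qquad p_1=\varepsilon+(1-\varepsilon)z^2,\qquad p_2=1-\varepsilon+\varepsilon z^2.$$
Averaging over one edge sign gives $\mathbb E_\eta e^{-\eta f(h)}\le z+2\sqrt\varepsilon$, and
$$\mathbb E_\eta\big|\partial_ze^{-\eta f(h)}\big|=\frac{(1-\varepsilon)\theta z}{p_1^{1/2}p_2^{3/2}}+\frac{\varepsilon\theta z}{p_1^{3/2}p_2^{1/2}}\le2.$$
Let $d(X,\tilde X)=\mathbb E|e^{-X}-e^{-\tilde X}|$. Since $e^{-\mathcal TX}$ is a product of two independent factors,
$$\Psi(\mathcal TX)\le(\Psi(X)+2\sqrt\varepsilon)^2,\qquad d(\mathcal TX,\mathcal T\tilde X)\le2\big(\Psi(X)+\Psi(\tilde X)+4\sqrt\varepsilon\big)\,d(X,\tilde X).$$
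If $2\sqrt\varepsilon\le\frac1{10}$, the set $\{\Psi\le\frac1{10}\}$ is invariant, and $\mathcal T$ contracts $d$ on it by a factor $\frac45$. This set contains $H_\infty$, the limit of the orbit started from $\Psi=0$.

It remains to show that the orbit of $H_u$ enters this set. Take $u\in[\varepsilon^{1/4},2\varepsilon^{1/4}]$ with $\varepsilon$ small. Since $|H_u|\le2\operatorname{artanh}\theta\le\log(1/\varepsilon)$,
$$e^{-H_u}\le1-H_u+H_u^2+H_u^6/\varepsilon.$$
Lemma 4 then gives $\Psi(H_u)\le1-\varepsilon^{1/4}+O(\sqrt\varepsilon)$.

The increasing map $\Psi\mapsto(\Psi+2\sqrt\varepsilon)^2$ has fixed points at $O(\varepsilon)$ and $1-O(\sqrt\varepsilon)$, and lies below the diagonal between them. So the orbit enters $\{\Psi\le\frac1{10}\}$ after a number of steps that is uniform in $u$, and then converges to $H_\infty$ in $d$. The fields are bounded, so it also converges in $L^2$. ∎

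### 3. Near the threshold

We now take $\delta$ small. All implied constants in this subsection are absolute. Moment expansions of this recursion go back to [18], and the near-critical fixed point is studied in [19]. We expand instead the distance between an orbit and the fixed point on the same tree, with errors proportional to that distance.

Write $h=H_\infty$ and $v=\mathbb Eh^2$. As $|h|\le2$ and $0<q\le4\delta$, we have $0<v=O(\delta)$. Applying (A4) to $h=\mathcal Th$ gives $\|h\|_6\le M\sqrt v$.

For an observable $X$, define
$$\Delta=X-h,\qquad w=\mathbb E\Delta^2,\qquad\rho=\mathbb E[h\Delta],\qquad D=3h^2+3h\Delta+\Delta^2.$$
Note that $D\asymp h^2+\Delta^2$. Call $X$ *admissible* if $w\le v$ and $\|\Delta\|_6\le4M\sqrt w$. We split
$$\mathbb E[\Delta^2D]=\Gamma+G,\qquad\Gamma=3vw+6\rho^2+9w\rho+3w^2,$$
where $\Gamma$ is the value given by Wick's formula. For admissible $X$, Hölder's inequality gives
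$$\rho=O(\sqrt{\delta w}),\qquad\Gamma,G=O(\delta w),\qquad\mathbb E[\Delta^2D^2]=O(\delta^2w).$$

*Second moments.* Let $X$ be admissible, and mark with a subscript $+$ the quantities attached to $\mathcal TX$. Then $\Delta_+=\mathcal SY$ with $Y=f(X)-f(h)$. Integrating (A1) from $h$ to $X$ gives
$$Y=\theta\Delta+O(|\Delta|D),\qquad Y^2=\theta^2\Delta^2\big(1-\tfrac23(1-\theta^2)D+O(D^2)\big).$$
By (D1), $\mathbb EY=\theta\rho+O(\delta^{3/2}\sqrt w)$. Since $\theta^2=\frac12+O(\delta)$, Eq. (A2) gives
$$w_+=w+\delta w-\tfrac13(\Gamma+G)+\tfrac12\rho^2+O(\delta^2w).\tag{D3}$$
In particular $w_+=w(1+O(\delta))$. Since $r^3/4+62/(4M)<\frac12$, Eq. (A4) then shows that the bound $\|\Delta\|_6\le4M\sqrt w$ is preserved. Similarly,
$$\rho_+=2\mathbb E[Yf(h)]+r\,\mathbb EY\,\mathbb Ef(h)=\rho+O(\delta^{3/2}\sqrt w),$$
so that $\Gamma_+=\Gamma+O(\delta^2w)$.

*Fourth moments.* The pair $(\Delta_+,h)$ is a sum of two independent copies of $\eta\,(Y,f(h))$. Expand $\mathbb E[\Delta_+^2D_+]$ according to how the four factors are shared between the copies.

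- All four factors from one copy: these terms give $2\theta^4\mathbb E[\Delta^2D]+O(\delta^2w)$.
- Two factors from each copy: these give $2\theta^4\Gamma+O(\delta^2w)$.
- Three from one copy and one from the other: both expectations involve observable variables, so each gains a factor $\sqrt\delta$ by (D2). These terms are $O(\delta^2w)$.

As $2\theta^4=\frac12+O(\delta)$, subtracting $\Gamma_+$ leaves
$$G_+=\tfrac12G+O(\delta^2w).\tag{D4}$$

*A Lyapunov function.* Set $\tilde w=w-\frac23G$, which equals $w(1+O(\delta))$. Combining (D3) and (D4) and completing the square,
$$\tilde w_+-\tilde w=(\delta-v)w+\tfrac12w^2-\tfrac32(\rho+w)^2+O(\delta^2w).\tag{D5}$$
The point $X=0$ is admissible and fixed by $\mathcal T$, with $w=v=-\rho$. Applying (D5) to it gives $v=2\delta+O(\delta^2)$. Substituting this back, we obtain for every admissible $X$
$$\tilde w_+\le\tilde w-\tfrac12w(v-w)+O(\delta^2w).\tag{D6}$$

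*The initial condition.* Let $u_0=M^{-2}$, and take $X=H_u$ with $u\in[u_0\delta,2u_0\delta]$. Lemma 4 gives $\mathbb EX\ge u/2$ and $\mathbb EX^2\le4u^2/\delta\le8u_0u$. By (D1), $\mathbb E[hX]=\mathbb EX+O(\delta u)$. For small $\delta$, therefore,
$$w=v-2\mathbb E[hX]+\mathbb EX^2\le v-u_0\delta/2.$$
Also $\|X\|_2\le\sqrt v/2$, so $\sqrt w\ge\sqrt v/2$. By Lemma 4, $\|\Delta\|_6\le2M\sqrt v\le4M\sqrt w$. Thus $X$ is admissible.

Now iterate $\mathcal T$. As long as $\tilde w$ does not exceed its initial value, we have $w\le v-u_0\delta/4$, and the iterate is admissible. For small $\delta$, Eq. (D6) then gives
$$\tilde w_+\le(1-u_0\delta/16)\,\tilde w.$$
By induction this holds at every step. Hence $w\to0$ uniformly in $u\in[u_0\delta,2u_0\delta]$, which completes the proof of Theorem 3. ∎
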